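# LEVEL: THE LOGARITHMIC LIMIT OF ROOT CAUSE ANALYSIS ON A RANDOM GAUSSIAN CHAIN OF SHARED SENSORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A root cause analysis (RCA) method that reads shared sensors benefits from knowing how each component loads on them. CULPRIT fits these loadings from healthy data and a known sensor-to-component association. We determine how well any method can do so on a chain of $m$ components, with one sensor between each pair of neighbours and one at each end. The latents, the noise and the loadings are independent standard Gaussians, and the method has $N$ independent healthy samples. The covariance identifies the loadings up to the sign of each component. Yet when $m\gg\ln^2N$, the smallest achievable mean absolute error in a component's log loading ratio is $(1+o(1))\,\pi^2/(2\ln N)$. An explicit estimator, LEVEL, comes arbitrarily close to this constant. The limit carries over to diagnosis. In the same regime, for faults of fixed strength and duration, every method that chooses between the two components behind a sensor loses order $1/\ln N$ in Top-1 accuracy against an oracle that knows the loadings. This order is tight for $m\le\sqrt N$. The loadings become estimable with error $N^{-1/2+o(1)}$ once $\ln N\gg\sqrt m$, or once local sensors are placed $o(\ln^2N)$ components apart.

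## 1 INTRODUCTION

When a sensor between two components deviates, which of the two has failed? The answer depends on how strongly each loads on that sensor, and an engineering drawing does not record these strengths. CULPRIT (Anonymous, 2027) takes the sensor-to-component association from the drawing and fits one loading direction per component on a healthy window. Its theory shows that the population fit is exact when all sensors of the component are local and the noise is isotropic (their Proposition C.10). It also shows that smearing between components can be removed when each has a local sensor (their Corollary C.8). With shared sensors, its ranking guarantee is conditional on the smearing that the fit leaves (their Theorem 3.2). This leaves open whether a better fit could learn the directions from shared sensors at the usual $N^{-1/2}$ rate.

Earlier theory gives reason to expect so. Sparsity can identify a mixing matrix (Zheng et al., 2022), also when the sources are Gaussian (Ng et al., 2023; Sturma et al., 2025). Identifiable causal models can be ill-conditioned (Schulman & Srivastava, 2016), but a class of random linear models on paths is well-conditioned (Sankararaman et al., 2019). None of these results gives the optimal error for typical loadings on shared sensors.

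In this paper, we find that error for a random Gaussian chain, and it is logarithmic. The log loading ratios along the chain add up to a random walk. Between two peaks of this walk that are separated by a deep valley, we can reflect the loadings so that the peaks exchange heights. The reflection preserves the law of the loadings and moves the covariance by less than $N$ samples can detect. The best response is to estimate both peaks at the same height, which gives LEVEL its name.

We prove the following for the chain of Section 2. The first two results assume $m/\ln^2N\to\infty$.

- The optimal mean error in a log loading ratio is asymptotically $\pi^2/(2\ln N)$ (Theorem 3.3). Halving the error therefore requires squaring the healthy window.
- For a single fault of fixed strength and duration, every method has Top-1 regret of order at least $1/\ln N$, and this is tight for $m\le\sqrt N$ (Theorem 4.1). At order $m/\ln N$ positions, some faults with three root causes cannot be ranked reliably, however large they are (Theorem 4.2).
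- The barrier for the loadings lasts until $\ln N$ reaches order $\sqrt m$. The spacing of local sensors at which it disappears is of order $\ln^2N$ (Proposition 4.3).

## 2 Localization on a Chain of Shared Sensors

**System model.** The chain has components $1,\dots,m$ and sensors $0,\dots,m$. Component $c$ loads on sensor $c-1$ with weight $a_c$ and on sensor $c$ with weight $b_c$. These are the only nonzero entries of its column $w_c$ of the mixing matrix $W$. The $2m$ loadings are drawn once, independently from $\mathcal N(0,1)$. There are no component edges and the operating condition is constant. For $m\ge2$, no component has all its sensors inside those of another. Every component is thus *resolved* in the sense of Anonymous (2027, Definition C.4).

**Case.** The healthy window $X$ consists of $N$ independent samples

$$x_t=Wz_t+\nu_t,\qquad z_t\sim\mathcal N(0,I_m),\quad \nu_t\sim\mathcal N(0,I_{m+1}), \tag{1}$$

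with $z_t$ and $\nu_t$ independent. Their covariance is $\Sigma=WW^\top+I$. A *fault* adds a constant vector $\vartheta$ to $z_t$ in a second window, and its root causes are the support of $\vartheta$. This is an instance of the linear model behind CULPRIT (their Assumptions C.1 to C.3). A *method* is any measurable, possibly randomized, function of the data. It knows the association and all the laws above, but not $W$.

**Identifiability.** The identities $a_1^2=\Sigma_{00}-1$, $a_cb_c=\Sigma_{c-1,c}$ and $a_{c+1}^2=\Sigma_{cc}-1-b_c^2$ determine each column of $W$ up to sign. Put

$$k_c=|a_cb_c|,\qquad \theta_c=\ln|a_c/b_c|,\qquad\text{so that}\quad a_c^2=k_ce^{\theta_c},\quad b_c^2=k_ce^{-\theta_c}.$$

The product $a_cb_c$ is a single covariance entry. What remains to be learned about the direction of $w_c$ is $\theta_c$.

**Definition 2.1 (Direction risk).** The optimal error is

$$\mathcal R(N,m)=\inf_{\hat\theta}\ \frac1m\sum_{c=1}^m\mathbb E\,|\hat\theta_c(X)-\theta_c|,$$

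where the expectation runs over the loadings and the data.

**The walk behind the chain.** Each pair $(k_c,\theta_c)$ has density $\pi^{-1}e^{-k\cosh\theta}$, independently of the signs of the loadings. Hence $\theta_c$ has density $1/(\pi\cosh\theta)$, mean zero and variance $\sigma^2=\pi^2/4$. Define

$$U_j=\theta_1+\dots+\theta_j,\qquad y_j=e^{U_j},\qquad \omega_c=k_cy_{c-1}y_c=a_c^2y_{c-1}^2=b_c^2y_c^2 .$$

Let $J$ be the tridiagonal matrix $WW^\top$ with each off-diagonal entry $a_cb_c$ replaced by $-k_c$. Then $Jy=0$, and every vector $f_j=y_jg_j$ satisfies

$$f^\top Jf=\sum_c\omega_c\,(g_c-g_{c-1})^2. \tag{2}$$

In particular, $(Jf)_j=0$ at a shared sensor $j$ exactly when $\omega_j(g_j-g_{j-1})=\omega_{j+1}(g_{j+1}-g_j)$. We write $J_{(\ell,r)}$ for the principal submatrix on the sensors $\ell<j<r$. It is positive definite by Equation 2.

## 3 LEVEL: From Hidden Reflections to the Optimal Error

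Three scales recur throughout,

$$\Gamma=\tfrac14\ln N,\qquad \lambda=e^{-2\Gamma+\sqrt\Gamma},\qquad \epsilon=e^{-2\Gamma-\sqrt\Gamma}.$$

The scale $\lambda$ lies just above the sampling error $N^{-1/2}$, and $\epsilon$ lies just below it. Appendices B and C hold the proofs.

### 3.1 What the Healthy Window Cannot See

Fix sensors $\ell<r$ and put

$$S=U_r-U_\ell,\qquad R=\sum_{\ell<c\le r}\frac1{\omega_c},\qquad \kappa=\frac1{Ry_\ell y_r}.$$

For a real number $s$, the *slide* by $s$ adds $\ln(g_c/g_{c-1})$ to $\theta_c$ for each $\ell<c\le r$, where

$$g_j=1+\frac{e^s-1}{R}\sum_{\ell<c\le j}\frac1{\omega_c}.$$

It keeps all $k_c$, all signs and all other $\theta_c$. The *reflection* $T=T_{\ell r}$ is the slide by $-2S$.

**Proposition 3.1 (Reflection).** *(i) The changes that a slide makes to the $\theta_c$ share one sign and sum to $s$. (ii) It changes only two entries of $\Sigma$, namely $\Sigma_{\ell\ell}$ by $\kappa(e^{S+s}-e^{S})$ and $\Sigma_{rr}$ by $\kappa(e^{-S-s}-e^{-S})$. (iii) The reflection is an involution, sends $S$ to $-S$, and preserves the law of $W$.*

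We call the segment *hidden* when the reflection moves $\Sigma$ by at most $\epsilon$ in Frobenius norm, and write $\mathcal H_{\ell r}$ for this event. It is invariant under $T$.

**Corollary 3.2 (Hidden segments).** *Every measurable $F$ with values in $[0,1]$ satisfies*

$$\big|\,\mathbb E[\mathbb 1_{\mathcal H_{\ell r}}F(W,X)]-\mathbb E[\mathbb 1_{\mathcal H_{\ell r}}F(TW,X)]\,\big|\le e^{-\sqrt\Gamma}.$$

### 3.2 The Estimator

LEVEL has one parameter, a large constant $K$. It splits the chain into windows of $M=\lceil K\Gamma^2/\sigma^2\rceil$ components, and covers the remainder with one overlapping window. Inside a window we relabel the sensors $0,\dots,M$. From the sample second moments $\hat\Sigma$, it forms the tridiagonal matrix $\hat J$ with diagonal $\hat\Sigma_{jj}-1$ and off-diagonal $-\hat k_c=-|\hat\Sigma_{c-1,c}|$.

**Stage 1: Bracket each ratio.** For $1<c<M$, let $\hat\alpha_c$ be the minimum of $f^\top(\hat J_{(0,c)}+\lambda I)f$ subject to $f_{c-1}=1$, which is a Cholesky pivot. Let $\hat\beta_c$ be the minimum of $f^\top(\hat J_{(c-1,M)}+\lambda I)f$ subject to $f_c=1$. The bracket of $c$ is

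$$I_c=\Big[\ln\frac{\hat k_c}{\hat\beta_c}-e^{-\Gamma},\ \ln\frac{\hat\alpha_c}{\hat k_c}+e^{-\Gamma}\Big]\cap\big[-2\sqrt\Gamma,\,2\sqrt\Gamma\big].$$

If this is undefined or empty, or if $c\in\{1,M\}$, the bracket is $[-2\sqrt\Gamma,2\sqrt\Gamma]$.

**Stage 2: Find the peaks.** Sensor $j$ is *marked* when $\hat J_{(0,M)}+\lambda I$ is positive definite and

$$\big[(\hat J_{(0,M)}+\lambda I)^{-1}\big]_{jj}\ge\lambda^{-1}e^{-\Gamma^{3/4}}.$$

A marked sensor is a *cut* when none of the preceding $M/K^2$ sensors is marked.

**Stage 3: Level the peaks.** Between consecutive cuts $\ell<r$, solve $(\hat J\hat y)_j=0$ for $\ell<j<r$ with $\hat y_\ell=\hat y_r=1$. The raw estimate of $\theta_c$ is $\ln(\hat y_c/\hat y_{c-1})$, and zero wherever this is undefined. The final estimate is the point of $I_c$ closest to the raw one.

### 3.3 The Optimal Error

**Theorem 3.3 (Logarithmic limit).** *If $N\to\infty$ and $m/\ln^2N\to\infty$, then*

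$$\mathcal R(N,m)=(1+o(1))\,\frac{\pi^2}{2\ln N}.$$

*For each $\eta>0$, LEVEL with a sufficiently large constant $K$ has error at most $(1+\eta+o(1))\,\pi^2/(2\ln N)$.*

**Where does the constant come from?** The cuts find the peaks of $U$ from which the walk drops by $\Gamma$ on both sides before it climbs higher. The segment between two consecutive peaks is hidden, so no method can tell its rise $S$ from $-S$. Each segment therefore costs a total error of $|S|$, and levelling pays exactly this price. Asymptotically, $|S|$ has mean $\Gamma$ and a segment has mean length $2\Gamma^2/\sigma^2$. The ratio is $\sigma^2/(2\Gamma)=\pi^2/(2\ln N)$.

## 4 Limits on Root Cause Ranking

### 4.1 One Root Cause

We give the method a strong hint. A sensor $c$ is drawn uniformly from $1,\dots,m-1$ and revealed. The root cause is $c$ or $c+1$ with equal probability. Its shift is drawn from $\mathcal N(0,\tau^2)$, and the fault window has $n_1$ independent samples. The *regret* of a method is the Top-1 accuracy of the best rule that also knows $W$, minus the method's own.

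**Theorem 4.1 (Top-1 regret).** *Fix $\tau>0$ and $n_1\ge1$, and let $N\to\infty$ with $m/\ln^2N\to\infty$. There are constants $\gamma,C>0$ such that, for large $N$, every method has regret at least $\gamma/\ln N$. If also $m\le\sqrt N$, some method has regret at most $C/\ln N$.*

### 4.2 Three Root Causes

With several root causes, a larger fault does not always help.

**Theorem 4.2 (Faults that no ranking resolves).** *Let $N\to\infty$ with $m/\ln^2N\to\infty$. There is a constant $\gamma>0$ such that, with probability tending to one over $W$, at least $\gamma m/\ln N$ positions $c$ have the following property. There are a chain $W'$ with the same association and faults $\vartheta,\vartheta'$ with*

$$\operatorname{supp}\vartheta=\{c,c+1,c+3\},\qquad\operatorname{supp}\vartheta'=\{c,c+2,c+3\},$$

*whose nonzero entries have magnitudes in $[\gamma,1/\gamma]$. For every scale $L>0$ and at most $N$ samples per window, no method ranks the root causes first with probability above $1/2+o(1)$ under both $(W,L\vartheta)$ and $(W',L\vartheta')$.*

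A method that knows the mixing ranks either fault correctly from one sample as $L\to\infty$, because the mixing has full column rank.

### 4.3 What Removes the Barrier

**Proposition 4.3 (Long windows and local sensors).** *Let $N\to\infty$.*

*(i) If $m=o(\ln^2N)$, all $|a_c|$ and $|b_c|$ can be estimated with relative error $N^{-1/2+o(1)}$, with probability tending to one.*

*(ii) Give every $D$-th component a local sensor, with its own standard Gaussian loading and noise. If $D=o(\ln^2N)$, the accuracy of (i) holds at any given component, for any $m$. If $m\ge D$ and $D/\ln^2N\to\infty$, the lower bounds of Theorems 3.3 and 4.1 still hold.*

## 5 Conclusion

On a long random Gaussian chain, every component is resolved and every loading is identifiable, yet the optimal direction error is asymptotically $\pi^2/(2\ln N)$. No replacement for CULPRIT's principal-direction fit can learn shared-sensor directions at a polynomial rate on this system. The association alone says which components can be told apart in principle. On the chain, the distance to the nearest local sensor decides whether a realistic healthy window suffices.

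## AI USE STATEMENT

An AI system derived the results and wrote this paper. No experiments were run, and the proofs were not machine-checked.

## A Related Work

**Identifiability and stability.** Sturma et al. (2025) certify generic identifiability of sparse factor models with unknown noise variances, which requires three sensors per component. We give the noise variance to the method, and this makes the chain identifiable. Sankararaman et al. (2019) ask whether identifiable linear structural equation models are stable for most parameters. They prove a polynomial condition number for a random class of paths with observed variables. Our chain shows the opposite behaviour in a neighbouring class with latent variables. Wen et al. (2026) show that small loadings can slow the prior-averaged risk of a one-factor model to a smaller power of $N$. We know of no earlier logarithmic optimal rate for loadings or for root cause ranking in a model of this kind.

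**Disordered chains.** The matrix $J$ is the disordered chain of Dyson (1953). Its small eigenvalues are governed by the valleys of a random walk (Sinai, 1982; Bovier & Faggionato, 2008), and the scale $e^{-\Theta(\sqrt m)}$ of these eigenvalues is classical. Lemma B.2 is a coarse form of the analysis of Bovier and Faggionato, adapted to an estimated matrix. Treating a segment as one effective component follows Fisher (1995). Our constant rests on the renewal theorem of Neveu & Pitman (1989).

**Path transformations.** The slide is a discrete form of the transformation behind the geometric Pitman theorem (Matsumoto & Yor, 2000; Biane et al., 2005). Herent (2024) and Corwin et al. (2024) give related discrete invariance results. The reflection is also a varying-coefficient relative of flipping the root of a moving average (Lippi & Reichlin, 1994). We claim no novelty for the transformation. Our contribution is to apply it between data-dependent cuts, match it with an estimator, and derive the limits on ranking.

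## B Proofs for Section 3

### B.1 The reflection

*Proof of Proposition 3.1.* (i) The sequence $g$ is monotone, with $g_\ell=1$ and $g_r=e^s$.

(ii) Primes denote the slid chain. On $[\ell,r]$ we have $y'=yg$. Since $\omega_c(g_c-g_{c-1})$ is constant, $(Jy')_j=0$ for $\ell<j<r$. Also $(J'y')_j=0$, and $J'$ has the off-diagonal entries of $J$. Hence $J'_{jj}=J_{jj}$ for these $j$. At the two ends,

$$a_{\ell+1}'^2-a_{\ell+1}^2=a_{\ell+1}^2(g_{\ell+1}-1)=\frac{e^s-1}{Ry_\ell^2},\qquad b_r'^2-b_r^2=b_r^2\Big(\frac{g_{r-1}}{g_r}-1\Big)=\frac{e^{-s}-1}{Ry_r^2}.$$

These are the stated changes, because $1/(Ry_\ell^2)=\kappa e^S$ and $1/(Ry_r^2)=\kappa e^{-S}$.

(iii) Fix the signs, all $k_c$, and the $\theta_c$ outside the segment. Use $(U_j-U_\ell)_{\ell<j\le r}$ as coordinates, which is a unimodular change from the $\theta_c$. Map them to $(d,S)$, where $d=(J_{jj})_{\ell<j<r}$.

This map is injective. Indeed, $d$ and $k$ determine the invertible matrix $J_{(\ell,r)}$, and the boundary values $1$ and $e^S$ then determine $y/y_\ell$. From $J_{ii}=(k_iy_{i-1}+k_{i+1}y_{i+1})/y_i$ we get $\partial J_{ii}/\partial U_j=-J_{ij}y_j/y_i$. The absolute Jacobian is therefore $\det J_{(\ell,r)}$, which does not depend on $S$.

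By (i) and (ii), $T$ acts as $(d,S)\mapsto(d,-S)$. It is thus an involution that preserves Lebesgue measure in $(k,\theta)$. The density of $(k,\theta)$ is $\pi^{-m}e^{-\operatorname{tr}J/2}$. For $s=-2S$ the two changes in (ii) cancel, so $T$ preserves this density too. □

*Proof of Corollary 3.2.* Consider two Gaussians with equal means and covariances $\Sigma,\Sigma'\succeq I$, and put $\Delta=\Sigma-\Sigma'$. Their symmetrized Kullback–Leibler divergence is $\frac12\operatorname{tr}(\Sigma'^{-1}\Delta\Sigma^{-1}\Delta)\le\frac12\|\Delta\|_F^2$. By Pinsker's inequality, the laws of $n$ samples satisfy

$$\mathrm{TV}\le\sqrt n\,\|\Sigma-\Sigma'\|_F. \tag{3}$$

In the second expectation, substitute $TW$ for $W$ using Proposition 3.1(iii). It becomes the first expectation with $X$ drawn from $TW$ instead of $W$. On $\mathcal H_{\ell r}$ the two laws of $X$ are within $\sqrt N\epsilon=e^{-\sqrt\Gamma}$. □

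### B.2 Brackets

We work in one window, with $K\ge4$ fixed and $N\to\infty$. Implicit constants may depend on $K$ unless we call them absolute. Let $\mathcal G$ be the event that all loadings of the window have magnitudes in $[e^{-\sqrt\Gamma},e^{\sqrt\Gamma}]$ and that $\|\hat J_{(0,M)}-J_{(0,M)}\|_F\le\lambda/2$. The squared norm has mean $O(M/N)$. Markov's inequality and a union bound give

$$\Pr(\mathcal G^c)=O(Me^{-\sqrt\Gamma}),$$

which is smaller than every power of $1/\Gamma$. On $\mathcal G$, the ratios $\omega_c/y_c^2$ and $\omega_c/y_{c-1}^2$ are $e^{O(\sqrt\Gamma)}$.

Put $\mu=2\lambda$, and define for $2\le c\le M$

$$p_2=\mu+b_1^2,\qquad p_{c+1}=\mu+\frac{b_c^2\,p_c}{a_c^2+p_c},\qquad q_c=\ln\Big(1+\frac{p_c}{a_c^2}\Big). \tag{4}$$

The variable $p_c$ depends only on components before $c$. Let $\bar p_c,\bar q_c$ be the same quantities for the reversed window. They obey the same bounds by symmetry.

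Let $\alpha_c(v)$ be the minimum of $f^\top(J_{(0,c)}+vI)f$ subject to $f_{c-1}=1$. The Cholesky recursion $\alpha_{c+1}(v)=J_{cc}+v-k_c^2/\alpha_c(v)$ gives

$$\alpha_c(0)\ge a_c^2,\qquad\alpha_c(\mu)=a_c^2+p_c. \tag{5}$$

**Lemma B.1 (Brackets).** *For large $N$ the following hold.*

*(i) On $\mathcal G$, each $I_c$ contains $\theta_c$. For $1<c<M$, also $a_c^2\le\hat\alpha_c\le a_c^2+p_c$, and $I_c$ has length at most $q_c+\bar q_c+4e^{-\Gamma}$.*

*(ii) For any fixed set of at most $x\Gamma^2$ consecutive indices, with $x\ge1$, we have $\|\mathbb 1_{\mathcal G}\sum_cq_c\|_{L^2}\le Cx\Gamma$ for an absolute constant $C$.*

*(iii) $\sum_c\mathbb E\,[\,p_c+p_c^{1/4}\,]=O(\Gamma)$.*

*Proof.* (i) On $\mathcal G$ we have $J\preceq\hat J+\lambda I\preceq J+\mu I$ on the sensors $1,\dots,M-1$. Equation 5 then bounds $\hat\alpha_c$, and its mirror image bounds $\hat\beta_c$. Moreover $|\ln(\hat k_c/k_c)|\le e^{-\Gamma}$ and $\theta_c=\ln(a_c^2/k_c)=\ln(k_c/b_c^2)$. The claims follow.

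(ii) Split the indices into runs, ending a run when $U$ has moved by more than $\Gamma/4$ since its start. By Kolmogorov's inequality, each run lasts at least $\Gamma^2/(32\sigma^2)$ steps with probability at least $1/2$, independently of earlier runs. The number of runs is dominated by a negative binomial variable whose $L^2$ norm is an absolute constant times $x$. It remains to show that each run $i<c\le j$ contributes at most $2\Gamma$ on $\mathcal G$.

Put $g_i=1$, $g_c=g_{c-1}e^{q_c}$ and

$$F_c=\omega_c(g_c-g_{c-1})=p_cy_{c-1}^2g_{c-1}.$$

Equation 4 gives $F_{c+1}=F_c+\mu y_c^2g_c$. Since $g$ increases, with $R=\sum_{i<c\le j}1/\omega_c$ we obtain

$$g_j\le1+R\Big(p_{i+1}y_i^2+\mu g_j\sum_{i<c<j}y_c^2\Big).$$

On the run, $U$ oscillates by at most $\Gamma/2+2\sqrt\Gamma$. Hence $R\sum_{i\le c<j}y_c^2\le e^{\Gamma+O(\sqrt\Gamma)}$, and the coefficient of $g_j$ on the right is below $1/2$. Also $p_{i+1}\le\mu+b_i^2\le e^{O(\sqrt\Gamma)}$. Thus $\sum_cq_c=\ln g_j\le2\Gamma$.

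(iii) Since $p_c\le\mu+b_{c-1}^2$, we have $\mathbb Eq_c^2=O(1)$. The event $\mathcal G^c$ is then negligible by Cauchy–Schwarz, and (ii) gives $\sum_c\mathbb Eq_c=O(\Gamma)$. The inequality $t/(1+t)\le\ln(1+t)$ gives $p_{c+1}\le\mu+b_c^2q_c$, and $b_c$ is independent of $q_c$. Hence $\sum_c\mathbb Ep_c=O(\Gamma)$.

For independent standard Gaussians $a,b$, as $p\downarrow0$,

$$p^{-1/4}\,\mathbb E\Big(\frac{b^2p}{a^2+p}\Big)^{1/4}\longrightarrow\mathbb E|b/a|^{1/2}=\sqrt2>\frac43 .$$

The expectation is therefore at least $\frac43p^{1/4}-Cp$ for all $p>0$ and a suitable constant $C$. Hence $\mathbb Ep_{c+1}^{1/4}\ge\frac43\mathbb Ep_c^{1/4}-C\,\mathbb Ep_c$. Summing over $c$ gives $\frac13\sum_c\mathbb Ep_c^{1/4}\le O(1)+C\sum_c\mathbb Ep_c$. □

### B.3 Cuts

By Donsker's theorem, $\Gamma^{-1}U_{\lfloor tM/K\rfloor}$ converges on $[0,K]$ to a standard Brownian motion $B$. We use a Skorokhod coupling under which the convergence is uniform almost surely. Sensor $j$ has *position* $jK/M$.

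A point $t$ is a *peak* if $B_t$ is the maximum of $B$ on some $[t',t'']\subseteq[0,K]$ containing $t$, with $B_{t'},B_{t''}\le B_t-1$. Let $t_1<t_2<\cdots$ be the finitely many peaks, and put $V=\sum_i|B_{t_{i+1}}-B_{t_i}|$. Almost surely, the values of $B$ at its local extrema and at $0$ and $K$ are distinct, and no two differ by exactly one. We call this property *genericity*.

We use the following theorem of Neveu & Pitman (1989), as stated in Bovier & Faggionato (2008, Proposition 1). For two-sided Brownian motion, define peaks in the same way on $\mathbb R$, and troughs as the peaks of $-B$. Peaks and troughs alternate and form a stationary renewal process. The path pieces between them are independent and, apart from the one covering the origin, identically distributed up to sign. Their mean duration is one, and their height is one plus a standard exponential variable.

Consecutive peaks are thus two apart on average. Their heights differ by the difference of two independent standard exponentials, whose absolute value has mean one. Restricting to $[0,K]$ loses at most the first and the last peak. The law of large numbers gives

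$$V/K\to1/2\quad\text{in probability as }K\to\infty. \tag{6}$$

Let $\mathcal B$ be the event that all peaks are more than $1/K$ apart, and that each of $(0,\sqrt K)$ and $(K-\sqrt K,K)$ contains one. Two close peaks force an oscillation of one within time $1/K$, which has probability $O(K^2e^{-K/16})$. Together with the renewal theorem, this gives $\Pr(\mathcal B)\to1$ as $K\to\infty$.

**Lemma B.2 (Cuts find the peaks).** *Almost surely on $\mathcal B$, there is $\eta>0$ such that the following hold for all large $N$ for which $\mathcal G$ occurs.*

*(i) There is exactly one cut per peak, and its position tends to that peak.*

*(ii) Consecutive cuts $\ell<r$ satisfy $\mathcal H_{\ell r}$ and $\lambda_{\min}(J_{(\ell,r)})\ge e^{-(2-\eta)\Gamma}$.*

*Proof.* (i) Put $\phi_j=1/[(J_{(0,M)}+\lambda I)^{-1}]_{jj}$. On $\mathcal G$, its analogue for $\hat J$ is within a factor two of $\phi_j$. By Equation 2,

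$$y_j^2\phi_j=\min\Big\{\sum_c\omega_c(g_c-g_{c-1})^2+\lambda\sum_iy_i^2g_i^2\ :\ g_j=1,\ g_0=g_M=0\Big\}.$$

Let $t$ be a peak. By genericity we may choose its interval so that $t$ is the unique maximizer and $B_{t'},B_{t''}<B_t-1$. Let $j$ maximize $U$ over the corresponding sensors. Its position tends to $t$. Take $g=1$ strictly inside this interval and $g=0$ elsewhere. This gives $\phi_j\le\lambda e^{O(\sqrt\Gamma)}$, so $j$ is marked.

Now let $t\in[0,K]$ not be a peak. The definition fails on one side, say the right. Then there are $t'\ge t$ and $\eta'>0$ such that $B>B_t-1+\eta'$ on $[t,t']$, and either $t'=K$ or $B_{t'}>B_t+\eta'$. Let the position of $j$ tend to $t$, and let $i$ be the sensor at $t'$. For an admissible $g$ there are two cases.

- If $|g_i|\ge1/2$, then $i\ne M$, and the objective is at least $\lambda y_i^2/4$.
- Otherwise $g$ falls by at least $1/2$ between $j$ and $i$, and the objective is at least $\min_{j<c\le i}\omega_c/(4M)$.

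In both cases $\phi_j\ge\lambda e^{\eta'\Gamma}$ for large $N$, so $j$ is not marked. By compactness, marked positions accumulate only at peaks. On $\mathcal B$, the rule for cuts keeps exactly the first marked sensor near each peak.

(ii) Between consecutive peaks $t_i<t_{i+1}$, the path falls by at least one below the lower of the two, and strictly so by genericity. Hence, for some $\eta>0$,

$$\kappa e^{|S|}=\frac1{R\min(y_\ell,y_r)^2}\le\frac{\min_{\ell<c\le r}\omega_c}{\min(y_\ell,y_r)^2}\le e^{-(2+\eta)\Gamma}.$$

Proposition 3.1(ii) then gives $\mathcal H_{\ell r}$.

For $t\in[t_i,t_{i+1}]$ put $h(t)=B_t-\max(\min_{[t_i,t]}B,\ \min_{[t,t_{i+1}]}B)$. If $h(t)\ge1$, the maximum of $B$ between the two minimizers would be a further peak. Hence $\max h<1$. For $f=yg$ supported on $(\ell,r)$, Cauchy–Schwarz and Equation 2 give

$$f_j^2\le y_j^2\min\Big(\sum_{\ell<c\le j}\frac1{\omega_c},\ \sum_{j<c\le r}\frac1{\omega_c}\Big)f^\top Jf\le e^{2\Gamma\max h+o(\Gamma)}f^\top Jf .$$

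Sum over $j$ and decrease $\eta$ if needed. □

### B.4 The optimal error

For $5\le\ell<r\le M-5$, let $\mathcal A_{\ell r}$ be the event that $\ell$ and $r$ are consecutive cuts. It depends on $X$ alone. Lemma B.2 and Fatou's lemma give

$$\liminf_N\ \frac1\Gamma\sum_{\ell,r}\mathbb E\big[\mathbb 1_{\mathcal A_{\ell r}\cap\mathcal H_{\ell r}}\min(|S|,\Gamma^2/2)\big]\ \ge\ \mathbb E[V\mathbb 1_{\mathcal B}]. \tag{7}$$

By Equation 6, the right side is at least $(1/2-o(1))K$ as $K\to\infty$.

*Proof of Theorem 3.3.* **Lower bound.** Take any method, which may use the data of the whole chain. Put $\hat S=\sum_{\ell<c\le r}\hat\theta_c$. Segments between consecutive cuts are disjoint, so the total error in the window is at least $\sum_{\ell,r}\mathbb 1_{\mathcal A_{\ell r}}|\hat S-S|$.

Apply Corollary 3.2 to $F=\mathbb 1_{\mathcal A_{\ell r}}\min(|\hat S-S|/\Gamma^2,1)$. The reflection negates $S$, so

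$$F(W,X)+F(TW,X)\ge\mathbb 1_{\mathcal A_{\ell r}}\min(2|S|/\Gamma^2,1).$$

Therefore

$$\mathbb E\big[\mathbb 1_{\mathcal A_{\ell r}}|\hat S-S|\big]\ge\mathbb E\big[\mathbb 1_{\mathcal A_{\ell r}\cap\mathcal H_{\ell r}}\min(|S|,\Gamma^2/2)\big]-\Gamma^2e^{-\sqrt\Gamma}.$$

The last terms sum to $o(1)$ over the at most $M^2$ pairs. By Equation 7, the expected error in each window is at least $(\mathbb E[V\mathbb 1_{\mathcal B}]-o(1))\Gamma$. Disjoint windows cover a fraction $1-o(1)$ of the chain. Dividing by $M$ and letting $K\to\infty$ gives $\liminf\Gamma\mathcal R\ge\sigma^2/2$.

**Upper bound.** Consider consecutive cuts under the conclusions of Lemma B.2. Let $\tilde y$ solve the equations of Stage 3 with $J$ in place of $\hat J$. Up to scale, $\tilde y$ is the vector $y'$ of the slide by $-S$. By Proposition 3.1(i), its log ratios have total error exactly $|S|$ on the segment. Cramer's rule gives

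$$\tilde y_j=\frac{k_{\ell+1}\cdots k_j\,\det J_{(j,r)}+k_{j+1}\cdots k_r\,\det J_{(\ell,j)}}{\det J_{(\ell,r)}},$$

and the same formula with hats gives $\hat y_j$. By Lemma B.2(ii) and Weyl's inequality, each eigenvalue of these submatrices changes by a relative amount $O(e^{-\eta\Gamma/2})$ when we pass to $\hat J$. So does each $k_c$. All terms are positive, hence $\hat y_j/\tilde y_j=1+O(Me^{-\eta\Gamma/2})$. The raw estimates thus have total error $|S|+o(1)$ on the segment. On $\mathcal G$, projecting onto the brackets cannot increase it.

Let $Z$ be the total length of the brackets in the window. Let $Z'$ be their total length over the first and last $\lceil M/\sqrt K\rceil$ components. Lemma B.1 bounds the $L^2$ norms of $Z\mathbb 1_{\mathcal G}$ and $Z'\mathbb 1_{\mathcal G}$ by $CK\Gamma$ and $C\sqrt K\Gamma$, with $C$ absolute.

Fix $\eta''>0$ and put $\mathcal B'=\mathcal B\cap\{V\le(1/2+\eta'')K\}$. On $\mathcal B'\cap\mathcal G$, outside an event of vanishing probability, the error in the window is at most $(V+o(1))\Gamma+Z'$. On the rest of $\mathcal G$ it is at most $Z$. Off $\mathcal G$, each error is at most $2\sqrt\Gamma+|\theta_c|$, which contributes $o(1)$ in total. Cauchy–Schwarz gives

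$$\limsup_N\frac{\mathbb E[\text{window error}]}{K\Gamma}\le\frac12+\eta''+\frac C{\sqrt K}+C\big(1-\Pr(\mathcal B')\big)^{1/2}.$$

The last two terms vanish as $K\to\infty$ by Equation 6. The extra overlapping window is negligible because $m/M\to\infty$. Finally, $K\Gamma/(2M)\sim\sigma^2/(2\Gamma)=\pi^2/(2\ln N)$. □

## C Proofs for Section 4

### C.1 Many components change visibly

Fix $K$ with $\mathbb E[V\mathbb 1_{\mathcal B}]>0$. For a pair $\ell<r$ write $\Delta_c=\theta_c(T_{\ell r}W)-\theta_c(W)$. Given $\delta>0$, call $c$ *tame* when all loadings of components $c-4,\dots,c+4$ have magnitudes in $[\delta,1/\delta]$. For $5\le\ell<c\le r\le M-5$, put

$$\mathcal E_{\ell rc}=\mathcal H_{\ell r}\cap\{c\text{ is tame}\}\cap\{|\Delta_c|\ge\delta\}.$$

On this event, the reflected loadings of components $c,\dots,c+3$ are also bounded above and away from zero, by constants depending on $\delta$. Indeed, their squares are at most diagonal entries of $J$ plus $\epsilon$, and the products $k_i$ are unchanged.

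**Lemma C.1 (Visible changes).** *On $\mathcal H_{\ell r}$ we have $-\bar q_c\le\Delta_c\le q_c$ for $1<c<M$. Moreover, there are $\delta,\gamma>0$ such that, for large $N$,*

$$\sum_{\ell,r,c}\Pr(\mathcal A_{\ell r}\cap\mathcal E_{\ell rc})\ge\gamma\Gamma .$$

*Proof.* On $\mathcal H_{\ell r}$, the reflected chain has $J'\preceq J+\mu I$. Equation 5 gives $a_c'^2\le a_c^2+p_c$, so $\Delta_c=\ln(a_c'^2/a_c^2)\le q_c$. The other bound is its mirror image.

By Proposition 3.1(i), $\sum_c|\Delta_c|=2|S|$. Equation 7 therefore shows that

$$\sum_{\ell,r,c}\mathbb E\big[\mathbb 1_{\mathcal A_{\ell r}\cap\mathcal H_{\ell r}}|\Delta_c|\big]\ge\gamma_0\Gamma$$

for some $\gamma_0>0$. Each $c$ lies between at most one pair of consecutive cuts. The part of this sum outside the events $\mathcal E_{\ell rc}$ is thus at most

$$\sum_c\mathbb E\big[q_c\mathbb 1_{\{c\text{ not tame}\}}+\min(q_c,\delta)\big]$$

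plus its mirror image.

Since $p_i\ge\mu$, Equation 4 gives $p_{i+1}\le p_i(1+b_i^2/a_i^2)$. Hence $p_c/a_c^2\le p_{c-4}Q_c$, where

$$Q_c=a_c^{-2}\prod_{i=c-4}^{c-1}\big(1+b_i^2/a_i^2\big),\qquad\mathbb EQ_c^{1/4}<\infty.$$

The variable $p_{c-4}$ is independent of $Q_c$ and the tameness of $c$, taken jointly. Use $\ln(1+t)\le4t^{1/4}$ and $\min(t,\delta)\le\delta^{3/4}t^{1/4}$. The term of index $c$ is then at most

$$\mathbb Ep_{c-4}^{1/4}\cdot\Big(4\,\mathbb E\big[Q_c^{1/4}\mathbb 1_{\{c\text{ not tame}\}}\big]+\delta^{3/4}\,\mathbb EQ_c^{1/4}\Big).$$

The second factor does not depend on $c$ or $N$, and tends to zero with $\delta$. By Lemma B.1(iii), a small $\delta$ makes the discarded part at most $\gamma_0\Gamma/2$. On $\mathcal E_{\ell rc}$, $|\Delta_c|$ is bounded by a constant, and the claim follows. □

### C.2 Proofs of the ranking results

*Proof of Theorem 4.1.* An orthogonal transformation turns the fault window into $n_1-1$ healthy samples and one fault sample with $\tau$ replaced by $\tau\sqrt{n_1}$. We may therefore take $n_1=1$. Given $W$ and root cause $i$, the fault sample $Y$ has the density $f_i$ of $\mathcal N(0,\Sigma+\tau^2w_iw_i^\top)$.

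Put $G=f_c-f_{c+1}$. Suppose that the method names $c$ with probability $\psi(X,Y)$. Its regret given $W$, $X$ and $c$ is

$$\rho_c(W,X)=\tfrac12\int(G^+-\psi G)\,dY\in[0,1].$$

**Lower bound.** Let $W\in\mathcal E_{\ell rc}$ and $W'=TW$, and define $G'$ from $W'$. Since $\psi(G+G')\le(G+G')^+$,

$$\rho_c(W,X)+\rho_c(W',X)\ge\tfrac12\int\big[G^++G'^+-(G+G')^+\big]\,dY. \tag{8}$$

We bound this integral below by a positive constant. By Equation 3, replacing $\Sigma'$ by $\Sigma$ in $G'$ changes it by $O(\epsilon)$, so we make this replacement.

Restrict the four loading vectors to the sensors $c-1,c,c+1$. Let $\xi$ and $\Pi$ be the restrictions of $\Sigma^{-1}Y$ and $\Sigma^{-1}$ to these sensors. Under $\mathcal N(0,\Sigma)$ we have $\xi\sim\mathcal N(0,\Pi)$. The likelihood ratio of a fault with loading vector $w$ against this law is

$$(1+\tau^2w^\top\Pi w)^{-1/2}\exp\frac{\tau^2(w^\top\xi)^2}{2(1+\tau^2w^\top\Pi w)}.$$

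The integral is thus a continuous function of $\Pi$ and the four vectors. The matrix $\Pi$ lies between $I$ and the inverse of the corresponding $3\times3$ block of $\Sigma$. On $\mathcal E_{\ell rc}$ these arguments therefore lie in a fixed compact set, on which $\Pi$ is positive definite, the loadings are nonzero and $|\theta_c-\theta_c'|\ge\delta$. It suffices to show that $GG'<0$ somewhere, for each point of this set.

The sign of $G$ is that of a polynomial $P(\xi)=L_1(\xi)L_2(\xi)+\text{const}$. Here $L_1,L_2$ are independent linear forms whose common kernel is the line orthogonal to $w_c$ and $w_{c+1}$. Likewise $G'$ has a polynomial $P'$ and a kernel line. The two lines differ because $\theta_c\ne\theta_c'$.

Let $v$ span the kernel line of $P'$, so that $(L_1(v),L_2(v))\ne(0,0)$. Then $P$ changes sign along some line parallel to $v$. If $L_1(v)L_2(v)\ne0$, take a line through a point where $P$ has the sign opposite to this product. If exactly one factor vanishes, take a line on which that form is nonzero, so that $P$ is affine and nonconstant. The sign change persists on an open set of parallel lines. On each of them $P'$ is constant, and on some it is nonzero. Hence $PP'<0$ somewhere.

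The right side of Equation 8 is therefore at least a constant $\gamma_1>0$ for large $N$. The event $\tilde{\mathcal E}=\mathcal E_{\ell rc}\cup T\mathcal E_{\ell rc}$ is $T$-invariant and lies in $\mathcal H_{\ell r}$. Corollary 3.2 with $F=\mathbb 1_{\mathcal A_{\ell r}\cap\tilde{\mathcal E}}\,\rho_c$ gives

$$2\,\mathbb E\big[\mathbb 1_{\mathcal A_{\ell r}\cap\tilde{\mathcal E}}\,\rho_c\big]\ge\gamma_1\Pr(\mathcal A_{\ell r}\cap\mathcal E_{\ell rc})-e^{-\sqrt\Gamma}.$$

For fixed $c$, the events $\mathcal A_{\ell r}$ with $\ell<c\le r$ are disjoint. Summing over the triples and using Lemma C.1 gives $\sum_c\mathbb E\rho_c=\Omega(\Gamma)$ in each window. A window has $O(\Gamma^2)$ components, so the average regret is $\Omega(1/\Gamma)$.

**Upper bound.** Draw $W'$ from the posterior given $X$, and use the best rule for $W'$. Its regret is at most $\frac12\int|G-G'|$. By Equation 3, this is at most a constant times

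$$\|\Sigma-\Sigma'\|_F+\sum_{i\in\{c,c+1\}}\|w_iw_i^\top-w_i'w_i'^\top\|_F.$$

Given $X$, the matrices $W$ and $W'$ have the same law. The mean of each term is thus at most twice the mean error of any estimator of the same quantity.

The tridiagonal part of $\hat\Sigma$ estimates $\Sigma$, and hence each $a_ib_i$, with mean error $O(\sqrt{m/N})=O(N^{-1/4})$. Estimate $a_i^2$ by $\hat\alpha_i$ clipped to $[0,\Gamma]$, and by zero where it is undefined. By Lemma B.1(i), the mean error is at most $\mathbb Ep_i+o(1/\Gamma)$ inside a window, and it is $O(1)$ at the two ends. By Lemma B.1(iii), its average over the chain is $O(1/\Gamma)$. The same holds for $b_i^2$. □

*Proof of Theorem 4.2.* In each window, count the positions $c$ for which some $\mathcal E_{\ell rc}$ holds. The count depends only on the loadings of that window, so disjoint windows give independent counts. By Lemma C.1, its mean is at least $\gamma\Gamma$, and it is at most $\delta^{-1}\sum_c(q_c+\bar q_c)$. It is also at most $M$, so Lemma B.1(ii) bounds its second moment by $O(\Gamma^2)$. The number of windows tends to infinity. Chebyshev's inequality gives $\Omega(m/\Gamma)$ such positions with probability tending to one.

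Fix one of them and put $W'=T_{\ell r}W$. Relabel components $c,\dots,c+3$ as $1,\dots,4$, and their sensors as $0,\dots,4$. The diagonal of $J$ moves by at most $\epsilon$, so

$$a_{i+1}^2(e^{\Delta_{i+1}}-1)=b_i^2(1-e^{-\Delta_i})+O(\epsilon).$$

Starting from $|\Delta_1|\ge\delta$, all four $|\Delta_i|$ are therefore bounded away from zero. They are also bounded above.

Define $v_0=1$ and $v_{i-1}a_i+v_ib_i=0$, and define $v'$ in the same way from $W'$. Put $g_j=v_j'/v_j=e^{\Delta_1+\dots+\Delta_j}$. Let $h$ be a vector on these five sensors, and put $u_j=v_jh_j$. If $\sum_ju_j=0$, then $h=W\vartheta$ with

$$\vartheta_i=\frac{u_0+\dots+u_{i-1}}{v_{i-1}a_i}\qquad(1\le i\le4)$$

and all other entries zero. The same holds for $W'$ with $g_ju_j$ in place of $u_j$ and primes in the denominator. Choose

$$u=(g_1,\,-1,\,1-g_1,\,-\chi,\,\chi),\qquad\chi=\frac{g_2(g_1-1)}{g_4-g_3}.$$

The partial sums of $u_j$ are $g_1,\ g_1-1,\ 0,\ -\chi,\ 0$. Those of $g_ju_j$ are $g_1,\ 0,\ g_2(1-g_1),\ -g_4\chi,\ 0$. Hence $W\vartheta=W'\vartheta'$ with supports $\{1,2,4\}$ and $\{1,3,4\}$. All six nonzero entries are bounded above and away from zero.

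At any scale $L$, the two cases have equal means in both windows and covariances within $\epsilon$. By Equation 3, their laws are within $\sqrt2\,e^{-\sqrt\Gamma}$ in total variation. No ranking has both supports as its top three. The two success probabilities thus sum to at most $1+o(1)$. □

*Proof of Proposition 4.3.* (i) The leading $c\times c$ block of $W$ is triangular with diagonal $a_1,\dots,a_c$. The leading $c\times c$ minor of $J$ is therefore $a_1^2\cdots a_c^2$, and $a_c^2$ is a ratio of consecutive minors. For $f$ with $f_m=0$, Equation 2 and Cauchy–Schwarz give

$$\|f\|^2\le\Big(\sum_jy_j^2\Big)\Big(\sum_c\frac1{\omega_c}\Big)f^\top Jf .$$

Both $\max_j|U_j|$ and $\max_c|\ln k_c|$ are $O_P(\sqrt m)$, which is $o_P(\ln N)$. All $k_c$ and all eigenvalues of these blocks are therefore at least $N^{-o(1)}$ with probability tending to one. Since $\|\hat J-J\|_F=O_P(\sqrt{m/N})$, the minors and the $k_c$ have relative error $N^{-1/2+o(1)}$. The same follows for $a_c^2$ and for $b_c^2=k_c^2/a_c^2$.

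(ii) Let $i$ be the last component before the given one that has a local sensor, and call this sensor $*$. If there is none, start from sensor $0$. The identity $b_i^2=\Sigma_{i-1,i}\Sigma_{*,i}/\Sigma_{*,i-1}$ estimates $b_i^2$ with error $O_P(N^{-1/2})$. Subtract this estimate from $\hat J_{ii}$. The argument of (i) then applies to the at most $D$ components that follow $i$.

For the lower bounds, place the windows between the components with local sensors. They cover a fraction $1-o(1)$ of the chain. A reflection inside a window changes no covariance that involves a local sensor, so both lower-bound proofs apply unchanged. □

## D Scope and Applicability

**Gaussian latents.** The lower bounds use that the covariance determines the law of a healthy sample. They do not cover non-Gaussian latents or latents with different autocorrelations, which carry further information about the loadings.

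**The law of the loadings.** The two loadings of a component have the same law, which makes the walk $U$ driftless. The exact invariance under reflection uses their Gaussian density. We do not claim the same rate or constant for other laws, for chains with component edges, or for other sensor layouts.

**What the bounds measure.** Theorems 3.3 and 4.1 are asymptotic averages over loadings and positions. They do not say that every component is hard. The faults of Theorem 4.2 are chosen with knowledge of the loadings. None of the results is a statement about CULPRIT's accuracy on its benchmarks.
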